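# Unbiased Rotational Alignment at Every Order, and What Biased Alignment Samples in Point Cloud Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models for molecules are often trained against a target that has been rotated onto the noisy input by the Kabsch algorithm. Daigavane et al. (2025) identified this target as the leading term of a small-noise expansion of the optimal conditional denoiser, and computed two further terms to reduce its bias. Here, we remove the bias altogether. For every $k$, we construct an estimator that is exactly unbiased at every noise level $\sigma$ and has root-mean-square error $O(\sigma^{2k+2})$, with an explicit non-asymptotic bound. It needs $O(k^2)$ scalar operations beyond the Kabsch step. We then determine what the bias does to generated samples. With the stochastic sampler, alignment costs at most a universal constant in KL divergence. For conformational ensembles of relative radius $\epsilon$, its worst-case total variation error is $\Theta(\epsilon\log(1/\epsilon))$, and our deterministic corrections of any fixed order only improve this to $\Theta(\epsilon)$. With the DDIM flow, alignment can almost completely lose one of two equally likely conformations.

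## 1 Introduction

A diffusion model generates data by repeatedly applying a denoiser $D(y;\sigma)$, trained to recover a clean sample $x$ from $y=x+\sigma\eta$ (Karras et al., 2022). Molecules have no preferred orientation, so their training samples are rotated at random. A popular way to keep this randomness out of the loss is to rotate $x$ onto $y$ and regress on the rotated copy (Kabsch, 1976; Xu et al., 2022).

Daigavane et al. (2025) explained what this step approximates. The ideal target is the *optimal conditional denoiser* $D^*(y;x,\sigma)$, which averages $x$ over a matrix Fisher distribution of rotations. Their main result is that, for fixed generic $x,y$ and $\sigma\to0$,

$$D^*(y;x,\sigma)=(R^*+\sigma^2B_1+\sigma^4B_2)\circ x+O(\sigma^5), \tag{1}$$

where $R^*$ is the Kabsch rotation and $B_1,B_2$ are explicit. Truncating (1) gives three biased estimators: alignment $D_0^*$ and its corrections $D_1^*,D_2^*$.

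The average in (1) can also be approximated by one-dimensional quadrature (Lee, 2018), or through series and interpolation for the related Bingham distribution (Luo et al., 2016). Wu et al. (2026) give Bingham expansions of all orders with uniform remainders. These methods leave a deterministic error, which becomes a bias in training. Tong et al. (2025) use self-normalized importance sampling, and their unbiasedness theorem concerns the exact integral. Xu et al. (2026) point out that aligned targets distort the generated distribution, and avoid this by changing both the loss and the sampler. We are not aware of an earlier published bound on the size of the distortion.

Can a closed-form target be as accurate as (1), to any order, with no bias at all? How much does the bias matter for the samples? We address these questions as follows:

- In Section 3, we write the estimators in quaternion coordinates and find that $D_1^*$ has infinite variance and $D_2^*$ has no mean.
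- In Section 4, we prove our main result, Theorem 1, which gives exactly unbiased estimators of every order.
- In Section 5, we bound the effect of biased targets on the stochastic sampler, find its sharp size for conformational ensembles, and show that the DDIM flow can collapse.
- In Section 6, we describe the practical consequences and the limits of the analysis.

All proofs are in Appendix A.

## 2 Problem Setup

**Point Clouds**: A point cloud is a matrix $x\in\mathbb R^{N\times3}$, and $R\in SO(3)$ acts by $R\circ x=xR^\top$. Matrix norms and inner products are Frobenius. For symmetric $A\in\mathbb R^{3\times 3}$, let $\mathcal I(A)=\operatorname{Tr}(A)I-A$, so that $\mathcal I(x^\top x)$ is the inertia tensor of $x$.

**Rotational Augmentation**: The data distribution $p_x$ has bounded support. A training input is $y=R\circ(x+\sigma\eta)$, with independent $x\sim p_x$, uniform $R$ and standard Gaussian $\eta$. We wish to sample from the law $p$ of $R\circ x$.

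**The Optimal Denoiser**: The matrix Fisher distribution $\mathrm{MF}(F)$ has density $e^{\langle F,R\rangle}/Z(F)$ on $SO(3)$. We write $M(F)$ for its mean and $R^*(F)$ for its mode. By Bayes' rule, $R$ given $(y,x)$ has law $\mathrm{MF}(F)$ with $F=y^\top x/\sigma^2$. Thus

$$D^*(y;x,\sigma)=M(F)\circ x,$$

and the optimal denoiser is $\mathbb E[D^*(y;x,\sigma)\mid y]$.

**Matching an Estimator**: A target $D_{\rm est}(y;x,R,\sigma)$ defines the loss $\mathbb E\|D(y;\sigma)-D_{\rm est}\|^2$. Its minimizer $\bar D=\mathbb E[D_{\rm est}\mid y]$ is the *learned denoiser*. We call $D_{\rm est}$ *unbiased* if $\mathbb E[D_{\rm est}\mid y,x]=D^*(y;x,\sigma)$. For a square-integrable unbiased target, the loss differs by a constant from the loss with target $D^*$. The two therefore have the same minimizers in every model class.

## 3 Alignment in Quaternion Coordinates

The Kabsch algorithm computes $y^\top x=U\operatorname{diag}(s_1,s_2,s_3)V^\top$ with $U,V\in SO(3)$ and $s_1\ge s_2\ge|s_3|$, and returns $R^*=UV^\top$. We break ties in a fixed measurable way. Throughout, $(i,j,l)$ is a permutation of $(1,2,3)$.

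Let $(q_0,\dots,q_3)$ be a unit quaternion of $Q=U^\top RV$. Set $w_0=q_0^2$, $a_0=0$, and

$$w_i=q_i^2=\frac{1+Q_{ii}-Q_{jj}-Q_{ll}}4,\qquad a_i=\frac{2(s_j+s_l)}{\sigma^2},\qquad \xi=\sum_{i=1}^3a_iw_i. \tag{2}$$

The $a_i$ depend only on $F$ and satisfy $0\le a_1\le a_2\le a_3$. Since $Q_{ii}=1-2w_j-2w_l$, we have $\langle F,R\rangle=\langle F,R^*\rangle-\xi$. So $q$ has the Bingham density proportional to $e^{-\xi}$ on $S^3$ (Prentice, 1986).

Conjugation by a diagonal sign matrix preserves the law of $Q$, so its mean is diagonal. With $m_i=\mathbb Ew_i$ under $\mathrm{MF}(F)$, this gives

$$D^*=\mathsf D[m],\qquad\text{where}\quad \mathsf D[u]=\big(U\operatorname{diag}(1-2u_j-2u_l)_{i=1}^3V^\top\big)\circ x .$$

If $\tilde x_i$ is the $i$th column of $xV$, then

$$\|\mathsf D[u]-\mathsf D[u']\|^2=4\sum_i(u_j-u_j'+u_l-u_l')^2\|\tilde x_i\|^2. \tag{3}$$

Estimating $D^*$ thus amounts to estimating three numbers. The estimators $D_0^*,D_1^*,D_2^*$ use

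$$u_i=0,\qquad u_i=\frac1{2a_i},\qquad u_i=\frac1{2a_i}+\frac1{4a_i^2},$$

respectively. The poles at $a_1=0$ matter because training averages over $y$.

**Proposition 1.** *For every $\sigma>0$ and every $x$ of rank three, $\mathbb E_y\|D_1^*-D^*\|^2=\infty$ and $\mathbb E_y\|D_2^*\|=\infty$.*

This is consistent with the instability of $D_2^*$ reported by Daigavane et al. (2025).

## 4 Matching the Optimal Denoiser Without Bias

During training we know the augmentation rotation $R$, which is an exact draw from $\mathrm{MF}(F)$. Alignment discards this draw. We use it to estimate the remainder of the expansion without bias. This follows the zero-variance principle of Assaraf and Caffarel (1999), in which integration by parts supplies control variates. De Bortoli et al. (2024) use related identities to reduce variance in score matching.

### 4.1 A Recursion for a General Matrix Fisher Distribution

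Let $\mu_{i,r}=\mathbb E[w_i\xi^r]$, so that $\mu_{i,0}=m_i$. Integration by parts on $S^3$ (Appendix A.1) gives

$$(a_i+r+2)\mu_{i,r}=\frac12\sum_{n=1}^3a_n\mu_{n,r-1}+ra_i\mu_{i,r-1}+\mu_{i,r+1}. \tag{4}$$

For $r=0$, the first two terms on the right are replaced by the constant $\frac12$. That case is the classical relation between second and fourth Bingham moments.

When the $a_i$ are large, the last term is a small perturbation. We therefore solve (4) in sweeps, taking this term from the previous sweep:

$$Y^{(k)}_{i,r}=\frac1{a_i+r+2}\left(\frac12\sum_{n=1}^3a_nY^{(k)}_{n,r-1}+ra_iY^{(k)}_{i,r-1}+Y^{(k-1)}_{i,r+1}\right),\qquad k\ge1, \tag{5}$$

with the same convention at $r=0$. Computing $Y^{(k)}_{\cdot,0}$ takes $O(k^2)$ arithmetic operations, and every denominator is at least $2$.

### 4.2 The Estimators

Two initializations of (5) give two estimators of the form $\mathsf D[Y^{(k)}_{\cdot,0}]$:

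- $D_k^{\rm unb}$ starts from $Y^{(0)}_{i,r}=w_i\xi^r$, computed from the augmentation rotation by (2).
- $D_k^{\rm det}$ starts from $Y^{(0)}_{i,r}=0$ and does not use $R$. In particular, $D_0^{\rm det}$ is alignment.

For example, $D_1^{\rm unb}$ replaces the singular correction $1/(2a_i)$ by

$$u_i=\frac{1+2w_i\xi}{2a_i+4}.$$

**Theorem 1.** *For all $N$, all $x,y\in\mathbb R^{N\times3}$, all $\sigma>0$ and all $k\ge0$:*

*(a) $D_k^{\rm unb}$ is exactly unbiased: $\mathbb E[D_k^{\rm unb}\mid y,x]=D^*(y;x,\sigma)$.*

*(b) Both $D_k=D_k^{\rm unb}$ and $D_k=D_k^{\rm det}$ satisfy*

$$\mathbb E\big[\|D_k-D^*\|^2\mid y,x\big]^{1/2}\le\|x\|\min\left\{2(k+1)!\left(\frac{4\sigma^2}{\sigma^2+s_2+s_3}\right)^{k+1},\ 4\left(\frac{4(s_1+s_2)}{\sigma^2}\right)^{k}\right\}.$$

*(c) The order may depend on $(y,x,\sigma)$. With $k=\max\{0,\lfloor(\sigma^2+s_2+s_3)/(4\sigma^2)\rfloor-1\}$, the estimator $D_k^{\rm unb}$ is unbiased and its error in (b) is at most $C\|x\|e^{-(s_2+s_3)/(5\sigma^2)}$, for a universal constant $C$.*

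Two deterministic sweeps give $Y^{(2)}_{i,0}=1/(2a_i)+1/(4a_i^2)+O(a_1^{-3})$. So Theorem 1 contains (1), with remainder $O(\sigma^6)$. The accuracy of $D_k^{\rm det}$ at small noise is comparable to that of the expansions of Wu et al. (2026). The new point is that $D_k^{\rm unb}$ obeys the same bound with zero bias, including at noise levels where no expansion is accurate.

The bound has no poles, so the mean-square error stays finite after averaging over $y$. For non-collinear $x$, the averaged root-mean-square error is still $O(\sigma^{2k+2})$, by Lemma 2(a). The second term of the minimum shows that the same estimators also become accurate as $\sigma\to\infty$.

## 5 The Error in the Sampled Distribution

The learned denoiser of $D_k^{\rm unb}$ is the optimal denoiser, so this target introduces no sampling error. We now measure the error introduced by $D_k^{\rm det}$, and in particular by alignment.

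### 5.1 The Stochastic Sampler in the General Setting

In the variables $t=\sigma^{-2}$ and $z=ty$, the reverse-time diffusion is

$$dz_t=\bar D(z_t/t;t^{-1/2})\,dt+dB_t,\qquad z_0=0, \tag{6}$$

and its output is $\lim_{t\to\infty}z_t/t$ (Montanari, 2023). Let $\hat p_k$ be the law of the output when $\bar D$ is learned from $D_k^{\rm det}$.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. For every $N$, every $p_x$ and every $k\ge0$, the output of (6) exists almost surely,*

$$\mathrm{KL}(p\,\|\,\hat p_k)\le\frac{81}8,$$

*and every measurable set $A$ satisfies $\hat p_k(A)\le Cp(A)^c$ and $p(A)\le C\hat p_k(A)^c$.*

With this sampler, alignment only reweights the data. It neither creates structures outside the support nor removes any. The constants, which we have not optimized, do not depend on the number of points or on the size and shape of the clouds.

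The proof uses Girsanov's theorem, as in Chen et al. (2023), and the bound on integrated posterior covariance from stochastic localization (El Alaoui and Montanari, 2021). The additional step is a pointwise inequality: the squared bias is at most $27/4$ times the quadratic variation rate of the posterior mean rotation.

### 5.2 The Stochastic Sampler for Conformational Ensembles

We call $p_x$ a *$(\kappa,\epsilon)$-ensemble*, with $0<\epsilon\le\kappa/10$, if every point of its support is within distance $\epsilon$ of a rotation of some fixed $x_0$ satisfying

$$\|x_0\|=1,\qquad \mathcal I(x_0^\top x_0)\succeq\kappa I.$$

The first condition is a choice of units, and the second excludes nearly collinear clouds. For centered clouds, $\epsilon$ bounds the RMSD to $x_0$ divided by the radius of gyration. The simplest example is the *two-size ensemble*, which puts mass $\frac12$ on each of $(1\pm\epsilon)x_0$.

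Define

$$\Omega(x)=\tfrac12\log\det\mathcal I(x^\top x).$$

Up to an additive constant, this is the log-volume of the rotation orbit of $x$. Up to sign, its gradient is the mean curvature field in the sampler of Xu et al. (2026).

**Theorem 3.** *Let $p_x$ be a $(\kappa,\epsilon)$-ensemble. The following hold with constants independent of $N$.*

*(a) For every measurable rotation-invariant $\varphi$ with $|\varphi|\le1$,*

$$\left|\mathbb E_{\hat p_0}\varphi-\mathbb E_p\varphi-\log(1/\epsilon)\operatorname{Cov}_p(\varphi,\Omega)\right|\le C_\kappa\epsilon .$$

*Consequently, $\mathrm{TV}(\hat p_0,p)=\frac12\log(1/\epsilon)\,\mathbb E_p|\Omega-\mathbb E_p\Omega|+O_\kappa(\epsilon)$.*

*(b) For every $k\ge1$, $\mathrm{TV}(\hat p_k,p)\le C_{\kappa,k}\epsilon$.*

*(c) For the two-size ensemble with $x_0^\top x_0=I/3$ and every $k$, $\mathrm{TV}(\hat p_k,p)\ge c_k\epsilon$ with $c_k>0$.*

To first order, alignment reweights each conformation by its orbit volume raised to the power $\log(1/\epsilon)$, so it favors expanded structures. In the two-size ensemble, $\Omega=\Omega(x_0)+3\log(1\pm\epsilon)$, and the larger copy is sampled with probability

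$$\tfrac12+\tfrac32\epsilon\log(1/\epsilon)+O(\epsilon).$$

One correction removes the logarithm. Further corrections do not improve the rate, because an error of order $\epsilon$ is already made at $\sigma\approx\|x\|$.

### 5.3 The DDIM Flow

The continuous limit of DDIM (Song et al., 2021) is

$$\frac{dy}{d\sigma}=\frac{y-\bar D(y;\sigma)}\sigma,\qquad y(\sigma_M)=\sigma_Mg, \tag{7}$$

where $g$ is standard Gaussian and $\sigma$ decreases to $0$. With the optimal denoiser, the output law tends to $p$ as $\sigma_M\to\infty$. With alignment, the error can stay of order one however small $\epsilon$ is.

**Theorem 4.** *Let $x_0$ be any non-collinear cloud with $\|x_0\|=1$, and let $0<\epsilon\le1/4$. Let $\bar D$ be learned by alignment from the distribution with mass $\frac12$ on each of $(1\pm\epsilon)x_0$. Then (7) outputs a rotation of the larger copy with probability at least*

$$1-1.4\,(6\epsilon+1/\sigma_M)^3 .$$

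For $\epsilon=0.01$ and large $\sigma_M$, a conformation carrying half of the data appears in fewer than one sample in a thousand.

## 6 Consequences in Practice

A denoiser can have a small reconstruction error and still generate the wrong conformational weights. Theorems 3 and 4 show that alignment has this effect, and that its severity depends strongly on the sampler. Replacing the aligned target by $D_1^{\rm unb}$ removes the effect. It changes only the three diagonal entries between $U$ and $V^\top$, and leaves the network and the sampler as they are.

Our results concern exact minimizers of the loss and continuous-time samplers, and we report no training experiments. At intermediate noise, the bound in Theorem 1(b) grows with $k$, so the order should be kept small there or chosen as in (c). Theorem 4 treats only uncorrected alignment. We do not analyze alignment to the network's own prediction, as used by Abramson et al. (2024).

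## A Proofs

### A.1 Moments of the Matrix Fisher Distribution

On $S^3$, for $i,n\in\{0,1,2,3\}$, we have $\Delta w_i=2-8w_i$ and $\langle\nabla w_i,\nabla w_n\rangle=4w_i(\delta_{in}-w_n)$. Hence $\langle\nabla w_i,\nabla\xi\rangle=4w_i(a_i-\xi)$. The divergence theorem applied to $\xi^re^{-\xi}\nabla w_i$ gives

$$\mathbb E\big[\xi^r(\tfrac12-2w_i)+w_i(a_i-\xi)(r\xi^{r-1}-\xi^r)\big]=0 .$$

Since $\mathbb E\xi^r=\sum_na_n\mu_{n,r-1}$ for $r\ge1$, this is (4). At $r=0$, it reads

$$\mathbb E[w_i\xi]=(a_i+2)m_i-\tfrac12,\qquad i=0,1,2,3. \tag{8}$$

**Lemma 1.** *For $i=1,2,3$ and integers $n\ge1$,*

$$\mathbb E(a_iw_i)^n\le n!,\qquad 0\le m_0-m_i\le a_i(m_0+m_i)/4 .$$

*In particular, $\|\xi\|_{L^n}\le3(n!)^{1/n}$.*

*Proof.* Condition on the two coordinates other than $q_0,q_i$. Write $(q_0,q_i)=\sqrt\rho(\cos\theta,\sin\theta)$ and $b=a_i\rho$. The conditional density of $\theta$ is proportional to $e^{-b\sin^2\theta}$.

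Thus $2\theta$ is von Mises with concentration $b/2$, and the conditional mean of $\cos2\theta$ is $I_1(b/2)/I_0(b/2)\in[0,b/4]$. Since $w_0-w_i=\rho\cos2\theta$ and $\rho^2\le\rho$, the second claim follows.

If $b>0$, then $v=a_iw_i$ has conditional density proportional to $e^{-v}f(v)$, where $f(v)=(v(b-v))^{-1/2}$ on $(0,b)$ and $f=0$ elsewhere. On $(0,b)$, $f$ is convex and symmetric. Among intervals of a given length, the one starting at $0$ therefore has the largest $f$-mass:

$$\int_0^\ell f(v+u)\,dv\le\int_0^\ell f(v)\,dv\qquad(u,\ell\ge0).$$

Multiplying by $e^{-\ell}$ and integrating over $\ell$ gives $\mathbb P(v>u)\le e^{-u}$, which proves the first claim. ∎

### A.2 The Laplace Corrections Are Not Square-Integrable

We prove Proposition 1. Given $R$, the matrix $y^\top x$ is a nondegenerate Gaussian, so its density is bounded below on compact sets. The Jacobian of the signed singular value decomposition is proportional to $\prod_{i<j}(s_i^2-s_j^2)$.

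Consider the region $s_1\in[3,4]$, $s_2\in[1,2]$, $b=s_2+s_3\in(0,1)$. There, the joint density of $(s_1,s_2,b)$ is at least a positive constant times $b$. By (3) and the rank assumption, $\|D_k^*-D_0^*\|\ge cb^{-k}$ for $k=1,2$, with $c=c(x,\sigma)>0$. Both $D_0^*$ and $D^*$ have norm at most $\|x\|$. The two claims follow from $\int_0^1b^{-2}\,b\,db=\infty$. ∎

### A.3 The Recursion Is Unbiased and Accurate

We prove Theorem 1, conditioning on $(y,x)$ throughout. By (4) and (5), the errors $e^{(k)}_{i,r}=Y^{(k)}_{i,r}-\mu_{i,r}$ satisfy (5) with the constant $\frac12$ at $r=0$ removed. Every error is therefore a linear combination of initial errors, with deterministic nonnegative coefficients.

**Unbiasedness.** For $D_k^{\rm unb}$, the initial errors have mean zero. Since $\mathsf D$ is affine, (a) follows.

**Small noise.** Put $\theta=1/(a_1+2)$ and $b_r^{(k)}=\max_i(a_i+2)\|e^{(k)}_{i,r}\|_{L^2}$. For either initialization, Hölder's inequality, Lemma 1 and $(2n)!\le4^n(n!)^2$ give

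$$b_r^{(0)}\le\max_i\|(a_i+2)w_i\xi^r\|_{L^2}\le3^r\sqrt{(2r+2)!}+2\cdot3^r\sqrt{(2r)!}\le4\cdot6^r(r+1)! .$$

With $b^{(k)}_{-1}=0$, the recursion gives $b_r^{(k)}\le(r+\frac32)b^{(k)}_{r-1}+\theta b^{(k-1)}_{r+1}$. We claim that

$$b_r^{(k)}\le4\cdot6^r(r+k+1)!\,(8\theta)^k .$$

Induct on $k$, and for each $k\ge1$ on $r$. Since $r+\frac32\le r+k+1$, the two terms contribute at most $\frac16$ and $\frac68$ of the claimed bound, and $\frac16+\frac68<1$. This proves the claim. In particular,

$$\|e^{(k)}_{i,0}\|_{L^2}\le4(k+1)!\,8^k\theta^{k+1}. \tag{9}$$

By (3), the error of $D_k$ is at most $4\|x\|\max_i\|e^{(k)}_{i,0}\|_{L^2}$. As $8\theta=4\sigma^2/(\sigma^2+s_2+s_3)$, this is the first bound in (b).

**Large noise.** Put $\tilde b^{(k)}_r=\max_i\|e^{(k)}_{i,r}\|_{L^\infty}$. Since $\xi\le a_3$, we have $\tilde b^{(0)}_r\le a_3^r$. The recursion gives $\tilde b^{(k)}_r\le a_3\tilde b^{(k)}_{r-1}+\frac12\tilde b^{(k-1)}_{r+1}$. The same induction yields $\tilde b^{(k)}_r\le(2a_3)^{r+k}$, which gives the second bound.

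**Adaptive order.** The chosen $k$ is constant under our conditioning, so (a) still applies. If $n=\lfloor1/(8\theta)\rfloor\ge1$, then $k+1=n$, and the first bound is at most $2\|x\|n!/n^n\le C\|x\|e^{-4n/5}$. This gives (c), since $n\ge(s_2+s_3)/(4\sigma^2)-1$. If $n=0$, then $s_2+s_3<3\sigma^2$, and the second bound with $k=0$ suffices. ∎

We record one further property of $D_k^{\rm det}$. Its initial errors are $-\mu_{i,r}\le0$, and its iterates are nonnegative. Following the last term of (5) through $k$ sweeps gives

$$0\le Y^{(k)}_{i,0}\le m_i-\mu_{i,k}\prod_{r=0}^{k-1}\frac1{a_i+r+2}. \tag{10}$$

### A.4 The Bias Is Controlled by a Bounded Martingale

We prove Theorem 2. Under $\mathbb P$, let $x\sim p_x$, a uniform $R$ and a Brownian motion $W$ be independent, and put $z_t=tR\circ x+W_t$. Let $\mathcal F_t$ be the filtration of $z$, and let $\mathcal G_t=\mathcal F_t\vee\sigma(x)$. Given $\mathcal F_t$, the law of $x$ is

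$$\pi_t(dx)\propto e^{-t\|x\|^2/2}Z(z_t^\top x)\,p_x(dx).$$

Given $\mathcal G_t$, the law of $R$ is $\mathrm{MF}(z_t^\top x)$.

By the innovation theorem, $z$ solves (6) with the optimal denoiser and an $\mathcal F$-Brownian motion $B$. Its output is $R\circ x\sim p$. Training with $D_k^{\rm det}$ adds the drift

$$\delta_t=\mathbb E[\beta_t\mid\mathcal F_t],\qquad\text{where }\beta_t=D_k^{\rm det}-D^*\text{ at }F=z_t^\top x .$$

**A pointwise inequality.** Write $d_i=\mathbb EQ_{ii}=1-2m_j-2m_l$. Lemma 1 gives $m_j,m_l\le m_0$. Hence $m_j+m_l\le\frac23$ and $d_i\ge-\frac13$. By (3) and (10),

$$\|\beta_t\|^2\le\sum_i(1-d_i)^2\|\tilde x_i\|^2 .$$

The derivative of $M(z^\top x)$ in $z$ is the covariance of $R$ and $R\circ x$ under $\mathrm{MF}(z^\top x)$. Rotating by $U$ and $V$ gives

$$\|\nabla_zM\|^2=\sum_{b,c,n}\Big\|\sum_i\operatorname{Cov}(Q_{bc},Q_{ni})\,\tilde x_i\Big\|^2 .$$

By sign symmetry, the covariance vanishes unless each value occurs an even number of times among $b,c,n,i$. So each inner sum has at most one nonzero term. Keep only the terms with $(b,c)=(n,i)$. Since $\sum_n\operatorname{Var}(Q_{ni})=1-d_i^2$, Cauchy–Schwarz gives

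$$\|\nabla_zM\|^2\ge\sum_i\|\tilde x_i\|^2\sum_n\operatorname{Var}(Q_{ni})^2\ge\frac13\sum_i(1-d_i^2)^2\|\tilde x_i\|^2\ge\frac4{27}\|\beta_t\|^2 .$$

**Integration over noise levels.** The process $M(z_t^\top x)=\mathbb E[R\mid\mathcal G_t]$ is a martingale with squared norm at most $3$. By Itô's formula, its quadratic variation rate is $\|\nabla_zM\|^2$. Optional sampling and Jensen's inequality give, for every $\mathcal F$-stopping time $\tau$,

$$\mathbb E\left[\int_\tau^\infty\|\delta_t\|^2dt\ \Big|\ \mathcal F_\tau\right]\le\frac{27}4\cdot3=\frac{81}4 . \tag{11}$$

**Change of measure.** We use the following facts from Kazamaki (1994, Chapters 2 and 3). Suppose a continuous martingale $L$ with $L_0=0$ satisfies $\mathbb E[\langle L\rangle_\infty-\langle L\rangle_\tau\mid\mathcal F_\tau]\le K$ for all stopping times $\tau$. Then its stochastic exponential $\mathcal E$ is a uniformly integrable martingale, and

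$$\mathbb E\,\mathcal E_\infty^{1+\gamma}\le C,\qquad \mathbb E\,\mathcal E_\infty^{-\gamma}\le C,$$

for some $\gamma,C>0$ depending only on $K$.

Apply this to $L=\int\langle\delta,dB\rangle$, using (11), and put $d\hat{\mathbb P}=\mathcal E_\infty\,d\mathbb P$ on $\mathcal F_\infty$. By Girsanov's theorem, $z$ solves (6) with the learned denoiser under $\hat{\mathbb P}$. The drift is bounded, so this solution is unique in law. As $\hat{\mathbb P}\ll\mathbb P$, its output exists almost surely. Data processing gives

$$\mathrm{KL}(p\|\hat p_k)\le-\mathbb E\log\mathcal E_\infty=\tfrac12\mathbb E\int_0^\infty\|\delta_t\|^2dt\le\tfrac{81}8 .$$

With $c=\gamma/(1+\gamma)$, Hölder's inequality gives

$$\hat{\mathbb E}|X|\le C\|X\|_{L^{1/c}(\mathbb P)},\qquad \mathbb P(A)=\mathbb E[1_A\mathcal E_\infty^c\mathcal E_\infty^{-c}]\le C\,\hat{\mathbb P}(A)^c \tag{12}$$

for $\mathcal F_\infty$-measurable $X$ and $A$. Applying (12) to events determined by the output finishes the proof. ∎

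### A.5 The Posterior Concentrates Around the True Rotation

For symmetric $A$ and a rotation $Q$ whose quaternion has vector part $\mathbf q$, we have

$$\langle A,I-Q\rangle=\tfrac12\langle A,(I-Q)^\top(I-Q)\rangle=2\mathbf q^\top\mathcal I(A)\mathbf q,\qquad\|I-Q\|^2=8|\mathbf q|^2. \tag{13}$$

**Lemma 2.** *Let $F=tRA+E$, where $t>0$, $R\in SO(3)$, and $A$ is symmetric with $\|A\|\le2$ and $\mathcal I(A)\succeq\frac\kappa2I$. Put $\zeta=\|E\|/\sqrt t$ and $\omega=(1+\zeta)/\sqrt{1+t}$. With constants depending only on $\kappa$ and $n$:*

*(a) $(a_1+2)^{-1}\le C\omega^2$.*

*(b) $\|R^*(F)-R\|\le C\omega$, and $\mathbb E_{R'\sim\mathrm{MF}(F)}\|R'-R\|^n\le C_n\omega^n$.*

*(c) For $t\ge1$,*
$$\left\|R^*(F)-M(F)-\frac1{2t}R\,\mathcal I\big(\mathcal I(A)^{-1}\big)\right\|\le C(1+\zeta)^3t^{-3/2}.$$

*Proof.* The optimality of $R^*$ and (13) give $\frac{\kappa t}8\|R^*-R\|^2\le\langle E,R^*-R\rangle$. Hence $\|R^*-R\|\le C\min(1,\zeta/\sqrt t)\le C\omega$.

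The symmetric matrix $H=R^{*\top}F$ therefore satisfies $\|H-tA\|\le C\zeta\sqrt t$. The $a_i$ are the eigenvalues of $2\mathcal I(H)$. So there is $c_0>0$ such that $a_1\ge\kappa t/2$ whenever $\zeta\le c_0\sqrt t$. When $\zeta>c_0\sqrt t$, the quantity $\omega$ is bounded below. This proves (a).

Next, $\|R'-R^*\|^2=8(w_1+w_2+w_3)$, and Lemma 1 gives $\|w_i\|_{L^n}\le C_n/(a_1+2)$. Together with (a), this proves (b).

For (c), first suppose $\zeta\le c_0\sqrt t$. The deterministic case of (9) with $k=1$ gives $2m_i=1/a_i+O(t^{-2})$. Hence

$$R^*-M=R^*\,\mathcal I\big(V\operatorname{diag}(2m_i)V^\top\big)=R^*\,\mathcal I\big((2\mathcal I(H))^{-1}\big)+O(t^{-2}).$$

Substituting $R^*=R+O(\zeta t^{-1/2})$ and $H=tA+O(\zeta t^{1/2})$ gives the claim. If $\zeta>c_0\sqrt t$, the left side of (c) is bounded, and so is at most $C(\zeta/\sqrt t)^3$. ∎

### A.6 Alignment Reweights by Orbit Volume

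We prove Theorem 3(a) and (b), using the notation of Appendix A.4. Replace each $x$ by its rotation closest to $x_0$. This changes neither $p$ nor the law of the sampler. Now $\Delta=x-x_0$ has norm at most $\epsilon$, and $x^\top x_0$ is symmetric.

Write $X=O_*(b)$ if $\|X\|_{L^n(\mathbb P)}\le C_nb$ for all $n$, with $C_n$ depending only on $n,\kappa,k$. Such bounds are preserved by conditional expectation, and they multiply. By (12), an $\mathcal F_\infty$-measurable $X=O_*(b)$ satisfies $\hat{\mathbb E}|X|\le Cb$.

For $s\in[0,1]$, put $x_s=x_0+s\Delta$. Then

$$z_t^\top x_s=tR\,x^\top x_s+W_t^\top x_s .$$

The matrix $x^\top x_s$ is symmetric and within $3\epsilon$ of $x_0^\top x_0$. Since $\epsilon\le\kappa/10$, Lemma 2 applies. As $W$ is independent of $x$, we have $\zeta=O_*(1)$ uniformly in $s$, and $W_t^\top\Delta=O_*(\epsilon\sqrt t)$. Write $R_t=R^*(z_t^\top x_0)$, which is $\mathcal F_t$-measurable.

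**Step 1: dependence of the denoiser on the conformation.** We claim that

$$M(z_t^\top x)\circ x-M(z_t^\top x_0)\circ x_0=R_t\circ\Delta+O_*\big(\epsilon(1+t)^{-1/2}\big). \tag{14}$$

Lemma 2(b) gives $M(z_t^\top x)=R_t+O_*((1+t)^{-1/2})$. It remains to bound

$$M(z_t^\top x)-M(z_t^\top x_0)=\int_0^1\operatorname{Cov}_{R'\sim\mathrm{MF}(z_t^\top x_s)}\big(R'-R,\ \langle z_t^\top\Delta,R'-R\rangle\big)\,ds .$$

Here $z_t^\top\Delta=tR\,x^\top\Delta+W_t^\top\Delta$, and $x^\top\Delta$ is symmetric. By (13),

$$|\langle z_t^\top\Delta,R'-R\rangle|\le C\epsilon t\|R'-R\|^2+\|W_t^\top\Delta\|\,\|R'-R\| .$$

Lemma 2(b) and Cauchy–Schwarz bound the covariance by $O_*(\epsilon(1+t)^{-1/2})$. This proves (14).

**Step 2: posterior expectations.** For $|\psi|\le1$, the martingale $\pi_t\psi=\int\psi\,d\pi_t$ satisfies $d(\pi_t\psi)=\langle G_t^\psi,dB_t\rangle$, where

$$G_t^\psi=\operatorname{Cov}_{\pi_t}\big(\psi(x),M(z_t^\top x)\circ x\big).$$

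Subtracting an $\mathcal F_t$-measurable term does not change this covariance. So (14) gives

$$G_t^\psi=R_t\circ\operatorname{Cov}_{\pi_t}(\psi,\Delta)+O_*\big(\epsilon(1+t)^{-1/2}\big)=O_*(\epsilon). \tag{15}$$

The Burkholder–Davis–Gundy inequalities, together with $|\pi_t\psi|\le1$, then give

$$\pi_t\psi-\pi_0\psi=O_*(\epsilon\sqrt t),\qquad\int_0^\infty\|G_t^\psi\|^2dt=O_*(1). \tag{16}$$

For invariant $\varphi$, the limit $\pi_\infty\varphi$ is $\varphi$ evaluated at the output. Under $\hat{\mathbb P}$, the process $B-\int\delta\,dt$ is a Brownian motion. The integral of $G^\varphi$ against it has mean zero, by (16) and (12). Hence

$$\mathbb E_{\hat p_k}\varphi-\mathbb E_p\varphi=\hat{\mathbb E}\int_0^\infty\langle G_t^\varphi,\delta_t\rangle\,dt . \tag{17}$$

The learned drift is equivariant almost everywhere, so $\hat p_k$ is rotation-invariant. Invariant test functions therefore determine the total variation distance.

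**Step 3: the corrected estimators.** Theorem 1(b) and Lemma 2(a) give

$$\delta_t=O_*\big((1+t)^{-k-1}\big). \tag{18}$$

For $k\ge1$, this rate is integrable. Combining it with (15) and (17) proves (b).

**Step 4: alignment.** Let $k=0$ and $T=\epsilon^{-2}$. The interval $[0,1]$ contributes $O(\epsilon)$ to (17), by (15) and (18). So does $[T,\infty)$, by Cauchy–Schwarz, (16), and $\int_T^\infty\|\delta_t\|^2dt=O_*(1/T)$.

For $1\le t\le T$, we have $\epsilon\le t^{-1/2}$. Direct differentiation gives $\nabla\Omega(x)=x\,\mathcal I(\mathcal I(x^\top x)^{-1})$. Lemma 2(b) and (c) therefore yield

$$\beta_t=\frac1{2t}R\circ\nabla\Omega(x)+O_*(t^{-3/2})=\frac1{2t}R_t\circ\nabla\Omega(x_0)+O_*(t^{-3/2}).$$

The last main term is $\mathcal F_t$-measurable, so the same estimate holds for $\delta_t$. Put $\ell(x)=\langle\nabla\Omega(x_0),\Delta\rangle$, so that $|\ell|\le C\epsilon$. Use (15), and then apply (16) to $\varphi$ and to suitably normalized $\ell$ and $\varphi\ell$:

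$$\langle G_t^\varphi,\delta_t\rangle=\frac{\operatorname{Cov}_{\pi_t}(\varphi,\ell)}{2t}+O_*(\epsilon t^{-3/2})=\frac{\operatorname{Cov}_{\pi_0}(\varphi,\ell)}{2t}+O_*(\epsilon t^{-3/2}+\epsilon^2t^{-1/2}).$$

Integrating over $[1,T]$ gives $\log(1/\epsilon)\operatorname{Cov}_{\pi_0}(\varphi,\ell)+O_*(\epsilon)$. Since $\Omega=\Omega(x_0)+\ell+O(\epsilon^2)$, the first claim of (a) follows. Taking half the supremum over $\varphi$ gives the second. ∎

### A.7 No Fixed Number of Deterministic Sweeps Removes the Bias

We prove Theorem 3(c). Write $\bar\xi=\mathbb E\xi$. As functions of $a=(a_1,a_2,a_3)$, define

$$A=a_lm_l,\qquad b=m_0-m_l,\qquad\Gamma_l(a)=A-(1-\bar\xi)b .$$

By (8), $\mathbb E[(w_0-w_l)\xi]=2b-A$. Therefore

$$\frac d{d\lambda}\big[\lambda\,b(\lambda a)\big]=\big[b-\operatorname{Cov}(w_0-w_l,\xi)\big](\lambda a)=\Gamma_l(\lambda a). \tag{19}$$

We first show that $\Gamma_l>0$ when $a_l>0$. This is immediate if $\bar\xi\ge1$, because $b\ge0$. Suppose $\bar\xi<1$.

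- If $a_l\le2$, Lemma 1 gives $b\le a_l(2m_l+b)/4\le(A+b)/2$. Thus $b\le A$, and $\Gamma_l\ge\bar\xi A>0$.
- If $a_l>2$, then (8) gives $A\ge a_l/(2a_l+4)>\frac14$. Also $2b-A\le\bar\xi$, so $2\Gamma_l\ge A(1+\bar\xi)-\bar\xi(1-\bar\xi)>0$.

By continuity, $\Gamma_l\ge0$ everywhere.

Let $\varphi$ be the indicator of the orbit of the larger copy, and let $u=\pi_t\varphi$. Let $a$ be the parameter of $z_t^\top x_0$. The two copies have parameters $(1\pm\epsilon)a$ and share $U,V$. Let $\chi_l$ be the posterior average over $\lambda\in\{1\pm\epsilon\}$ of $\lambda\,(m_l-Y^{(k)}_{l,0})(\lambda a)$. By (10), $\chi_l\ge0$.

Each column of $x_0V$ has squared norm $\frac13$, and $d_i+d_j=2(m_0-m_l)$. Using (19), we obtain

$$\langle G_t^\varphi,\delta_t\rangle=\frac43u(1-u)\sum_l\chi_l\int_{1-\epsilon}^{1+\epsilon}\Gamma_l(\lambda a)\,d\lambda\ \ge0 .$$

Now take $t\in[1,2]$ and consider the event $1\le a_1\le a_3\le2$. On this event, compactness and (10) bound the expression below by $c_k\epsilon$, uniformly for $\epsilon\le1/15$.

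Given $(x,R)$, the matrix $z_t^\top x_0$ is Gaussian, with bounded mean and independent entries of variance $t/3$. So the event has $\mathbb P$-probability bounded below by a universal constant. By (12), the same holds under $\hat{\mathbb P}$. The claim follows from (17). ∎

### A.8 The Aligned DDIM Flow Selects the Larger Copy

We prove Theorem 4. Write $h(F)=\max_R\langle F,R\rangle$, and let $F=y^\top x_0/\sigma^2$. Both copies have the same Kabsch rotation, so

$$\bar D(y;\sigma)=\bar\lambda\,R^*(F)\circ x_0,\qquad\bar\lambda=1+\epsilon\tanh(\Lambda/2),$$

where the posterior log-odds of the larger copy are

$$\Lambda=\log Z((1+\epsilon)F)-\log Z((1-\epsilon)F)-2\epsilon/\sigma^2 .$$

For $\lambda\ge3/4$, Lemma 1 gives $\frac d{d\lambda}\log Z(\lambda F)=h(F)-\lambda^{-1}\mathbb E_{\lambda F}\xi\ge h(F)-4$. Hence

$$\Lambda/2\ge\epsilon\,\big(h(F)-\sigma^{-2}-4\big). \tag{20}$$

**The flow reduces to a scalar equation.** Put $R_0=R^*(g^\top x_0)$ and $h_0=h(g^\top x_0)$. Consider

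$$y=\sigma g+\alpha\,R_0\circ x_0,\qquad\alpha\ge0 .$$

Both summands have their inner product with $R\circ x_0$ maximized at $R=R_0$. Thus $R^*(F)=R_0$ and $h(F)=(\sigma h_0+\alpha)/\sigma^2$.

With $\tau=1/\sigma$, equation (7) becomes $d(\alpha\tau)/d\tau=\bar\lambda$, with $\alpha(1/\sigma_M)=0$. This equation has a global solution with $\alpha\ge0$.

Almost surely, $g^\top x_0$ has $s_2+s_3>0$. This persists along the trajectory, since $R_0^\top y^\top x_0=\sigma R_0^\top g^\top x_0+\alpha x_0^\top x_0$ and $\mathcal I(x_0^\top x_0)\succeq0$. The vector field is therefore smooth near the trajectory, and the solution of (7) is unique.

**The log-odds diverge.** Let $v=h_0+(\alpha-1)\tau$. Its initial value is $h_0-1/\sigma_M$, and $h(F)-\tau^2=\tau v$. By (20),

$$\frac{dv}{d\tau}=\epsilon\tanh(\Lambda/2)\ge-\epsilon^2(4-\tau v)_+ .$$

While $v\ge3\epsilon$, its total decrease is at most

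$$\epsilon^2\int_0^\infty(4-3\epsilon\tau)_+\,d\tau=\frac{8\epsilon}3 .$$

If $h_0\ge6\epsilon+1/\sigma_M$, it follows that $v>3\epsilon$ for all $\tau$. Then $\Lambda\to\infty$ by (20). Hence $\bar\lambda\to1+\epsilon$ and $\alpha\to1+\epsilon$, and the output is $(1+\epsilon)R_0\circ x_0$.

**The exceptional event is rare.** Let $e$ be a top unit eigenvector of $x_0^\top x_0$. Its eigenvalue is at least $\frac13$. We have $h_0\ge s_1\ge|g^\top x_0e|$, and $g^\top x_0e$ is a centered Gaussian in $\mathbb R^3$ with covariance at least $I/3$. Therefore, for every $b>0$,

$$\mathbb P(h_0<b)\le\left(\frac3{2\pi}\right)^{3/2}\frac{4\pi}3b^3\le1.4\,b^3 .$$

Taking $b=6\epsilon+1/\sigma_M$ completes the proof. ∎
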